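\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\rmT}{{\rm T}}
\newcommand{\op}{{\rm op}}
\newcommand{\im}{{\rm i}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{How Much Can Confounded RWD Shorten the Confidence Intervals of a Censored RCT? Limits When All but $r$ Coefficients Must Be Covered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
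We study confidence intervals for the $p$ coefficients of a linear heterogeneous treatment effect (HTE) on a censored survival outcome. A randomized controlled trial (RCT) of size $n_1$ is supplemented by real-world data (RWD) of size $n_0\geq n_1$ with hidden confounding. Intervals based on selecting the confounded coefficients are short, but they need every bias to be zero or large. Intervals valid under every bias cannot improve on the order $n_1^{-1/2}$. We determine what lies between these extremes. Call a procedure $r$-honest if, whatever the confounding, all but $r$ of its intervals have the nominal coverage probability. For a bounded outcome, and under boundedness and product-rate conditions on pilot estimates, we construct asymptotically $r$-honest intervals that are never longer than the RCT-only intervals. If at most $k$ coefficients are confounded and $r\geq(1+c)k$, the unconfounded coefficients receive intervals of length $O(n_{\rm eff}^{-1/2})$, where
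$$
n_{\rm eff}=\min\left\{n_0+n_1,\ n_1\left(1+\frac{r}{\sqrt p+k/\log(e+k^2/p)}\right)\right\}.
$$
The procedure does not use $k$. For $r\leq p/10$ and every well-conditioned design with $\|X\|_1\leq n_1^{1/2-c}$, this order is minimax, and no gain in order is possible when $r\leq(1-c)k$. We also find an exact constant for $p$ equally likely subgroups, when $k=p^{1-o(1)}$, $k/r\to\vartheta\in(0,1)$ and $n_0\gg n_1\log p$. The smallest radius around the truth to which these intervals can be confined is then asymptotically $2\artanh(\sqrt\vartheta)/\sqrt{\log p}$ RCT standard errors.
\end{abstract}

\section{Introduction}

Personalized medicine requires knowing how a treatment effect varies with many patient characteristics. Randomized controlled trials (RCTs) identify this heterogeneous treatment effect (HTE), but they are seldom large enough to give useful confidence intervals for its coefficients. Real-world data (RWD), such as disease registries, are much larger. Their treatment comparisons, however, may be biased by confounders that were never recorded.

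One way to combine the two sources is to describe the bias by a confounding function and to identify that function from the RCT (Kallus et al., 2018; Yang et al., 2020; Wu and Yang, 2022). Ye et al.\ (2025) developed this approach for censored outcomes and a diverging number of covariates. They penalize the coefficients of both the HTE and the confounding function. In the absence of censoring they establish an efficiency gain, and their simulations show the largest gain for coefficients whose confounding coefficient is zero. Their theory assumes that every nonzero confounding coefficient is much larger than the estimation error. Biases of about one RCT standard error are thereby excluded, and such biases are the ones that invalidate inference after selection (Leeb and P\"otscher, 2005).

This assumption cannot simply be dropped. Chen et al.\ (2021) showed that an interval valid under every bias improves on the RCT-only interval by at most a constant factor; see Cai and Low (2004) for the general theory. Several responses have been proposed. Lin et al.\ (2026) report a family of intervals indexed by an assumed bound on the bias. A recent preprint (arXiv:2612.13856) studies joint confidence balls with auxiliary data. Closest to our aim, Rosenman et al.\ (2023) apply the robust empirical Bayes intervals of Armstrong et al.\ (2022) to normally distributed subgroup estimates. Their coverage holds on average over subgroups. Their length is governed by the second moment of the biases, so a few large biases can remove the benefit of the RWD. To our knowledge, it has remained unknown how much of the gain promised by sparse confounding can be certified by the data.

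In this paper, we answer this question by counting exceptions. We require ordinary frequentist coverage for each coefficient, whatever the confounding, except for at most $r$ coefficients. The case $r=0$ is uniform validity. For regression bands, coverage at all but a fixed proportion of points was proposed by Hall and Horowitz (2013), and related notions were studied by Cai et al.\ (2014). Our contributions are as follows.

First, for a bounded outcome and under the pilot conditions of Section 3, we construct intervals with this guarantee. They use a confidence limit for the $(r+1)$th largest bias. This limit can be far smaller than the RCT standard error, although no single bias can be estimated that accurately. The coefficient estimates may be correlated, and censoring may depend on the covariates.

Second, for the designs of Section 4 and $r\leq p/10$, we determine the minimax length outside the window $r\sim k$, where $k$ is the number of confounded coefficients. A gain in order requires $r\gg\sqrt p$, and it has a threshold at $r=k$. When $n_0/n_1\to\infty$, the length of the fully pooled interval is attainable with $o(p)$ exceptions if and only if
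$$
k=o(p)\quad\text{and}\quad \frac{n_0}{n_1}\ll\min\left\{\sqrt p,\ \frac pk\log\Big(e+\frac{k^2}{p}\Big)\right\}.
$$

Third, for equally likely subgroups, with $k=p^{1-o(1)}$, $r$ proportional to $k$ and a large registry, we obtain the exact minimax constant. It holds under censoring and does not require normal errors.

Several of our tools come from other problems. The resolution $p^{-1/4}$ is familiar from honest confidence balls (Li, 1989). Fourier statistics for sparse normal means were developed by Cai and Jin (2010) and Carpentier and Verzelen (2019). The quantity $\sqrt p+k/\log(e+k^2/p)$ also governs variance estimation in that model (Comminges et al., 2021; Kotekal and Gao, 2024). Brennan et al.\ (2020) bound the number of large effects from below, whereas we need an upper bound. To avoid assuming a noise distribution, we use as an estimator the complex product that McLeish (1974) used to prove central limit theorems. Our test function is the Dolph--Chebyshev function of antenna theory (Dolph, 1946; van der Maas, 1954). The lower bounds use moment matching, as in Cai and Low (2011) and Wu and Yang (2019).

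Section 2 describes the method, and Section 3 gives its coverage and length. Section 4 establishes optimality, and Section 5 concludes. All proofs are in the Appendix.

\section{Methods}

Let $\wt T$ be the failure time, restricted to a horizon $t^*$, and let $C$ be the censoring time. We observe $T=\min(\wt T,C)$, $\delta=I(\wt T\leq C)$, a treatment $A\in\{0,1\}$ and covariates $X\in\R^p$. The outcome is $Y=y(\wt T)$ for a known function $y$; the choice $y=\log$ gives the accelerated failure time scale. Source $s=1$ is the RCT and source $s=0$ is the RWD. They provide independent i.i.d.\ samples of sizes $n_1\leq n_0$. We write $n=n_0+n_1$, and $\E_s$ for expectation in source $s$. We adopt the model of Ye et al.\ (2025).

\begin{itemize}
\item[\textbf{(A0)}] $Y=Y(A)$, where $Y(0),Y(1)$ are the potential outcomes. In the RCT, $Y(a)\perp A\mid X$. The HTE $\tau(X)=\E_s\{Y(1)-Y(0)\mid X\}$ does not depend on $s$.
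\item[\textbf{(M0)}] $\tau(X)=X^\rmT\alpha$, and the confounding function $\E_0(Y\mid X,A=1)-\E_0(Y\mid X,A=0)-\tau(X)$ equals $X^\rmT\beta$.
\end{itemize}

With $\mu_s(X)=\E_s(Y\mid X)$ and $e_s(X)=\E_s(A\mid X)$, it follows that
\begin{equation}\label{model}
\E_s(Y\mid X,A)=\mu_s(X)+\{A-e_s(X)\}X^\rmT\gamma_s,\qquad \gamma_1=\alpha,\quad\gamma_0=\alpha+\beta.
\end{equation}
We call coefficient $j$ confounded if $\beta_j\neq0$.

\begin{defn}
Confidence sets $I_1,\dots,I_p$ are $r$-honest at level $1-q$ over a class $\cP$ if
$$
\#\{j:\ P(\alpha_j\in I_j)<1-q\}\leq r\qquad\text{for every }P\in\cP.
$$
\end{defn}

Fix an integer $r\geq0$, a nominal level $1-q$ and a tolerance $\eta\in(0,1)$. Let $z$ be the upper $q/2$ quantile of $N(0,1)$. The procedure has four steps.

\medskip\noindent\textit{Step 1: scores.}
Let $\Lambda_s(u)$ be the cumulative hazard of $C$ given $(X,A)$, and let $Q_s(u)=\E_s(Y\mid\wt T>u,X,A)$ and $H_s=\E_s[\{A-e_s(X)\}^2XX^\rmT]$. Dependence on $(X,A)$ is suppressed. Suppose that an independent pilot sample provides estimates $\wt\mu_s,\wt e_s,\wt\Lambda_s,\wt Q_s,\wt\gamma_s$ and an estimate $\wt\Omega_s$ of $H_s^{-1}$. With $\wt G_s=\exp(-\wt\Lambda_s)$, the censoring transformation of Rubin and van der Laan (2007) is
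\begin{equation}\label{transform}
Y^*=\frac{\delta Y+(1-\delta)\wt Q_s(T)}{\wt G_s(T)}-\int_0^T\frac{\wt Q_s(u)}{\wt G_s(u)}\,d\wt\Lambda_s(u).
\end{equation}
We insert it into the R-learner score (Nie and Wager, 2021):
$$
\zeta_s=\wt\Omega_sX\{A-\wt e_s(X)\}\big[Y^*-\wt\mu_s(X)-\{A-\wt e_s(X)\}X^\rmT\wt\gamma_s\big].
$$
Let $\zeta_s^{(i)}$ be its value for patient $i$ of source $s$, and put $\wh\gamma_s=\wt\gamma_s+n_s^{-1}\sum_i\zeta_s^{(i)}$. The pilot also provides standard errors $\sigma_{sj}$ for the coordinates $\wh\gamma_{sj}$. The RCT-only interval is $I_j^{\rm rct}=\wh\gamma_{1j}\pm z\sigma_{1j}$. The pooled estimate and its standard error are
$$
\wh\alpha_j=w_j\wh\gamma_{0j}+(1-w_j)\wh\gamma_{1j},\qquad w_j=\frac{\sigma_{1j}^2}{\sigma_{0j}^2+\sigma_{1j}^2},\qquad\bar\sigma_j=(\sigma_{0j}^{-2}+\sigma_{1j}^{-2})^{-1/2}.
$$
An oracle who knew that $\beta_j=0$ could report $\wh\alpha_j\pm z\bar\sigma_j$.

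\medskip\noindent\textit{Step 2: the characteristic function of the biases.}
Let $\sigma^2=\max_j(\sigma_{0j}^2+\sigma_{1j}^2)$ and $\wt\beta=\wt\gamma_0-\wt\gamma_1$. Choose a nonrandom screening level $\lambda\in(0,\infty]$, and put $\cJ=\{j:|\wt\beta_j|\leq3\lambda\}$. With $\im=\sqrt{-1}$, define
\begin{equation}\label{product}
Z_j(t)=e^{\im t\wt\beta_j/\sigma}\prod_{i=1}^{n_0}\Big(1+\frac{\im t\zeta_{0j}^{(i)}}{n_0\sigma}\Big)\prod_{i=1}^{n_1}\Big(1-\frac{\im t\zeta_{1j}^{(i)}}{n_1\sigma}\Big),\qquad\wh\Psi(t)=\sum_{j\in\cJ}\{1-{\rm Re}\,Z_j(t)\}.
\end{equation}
This estimates $\Psi(t)=\sum_{j\in\cJ}\{1-\cos(t\beta_j/\sigma)\}$.

\medskip\noindent\textit{Step 3: a confidence limit for the confounding.}
Let $\nu_0$ be the point mass at $1$. For $l\geq1$, let $\nu_l$ be the probability measure on $[0,1]$ with density proportional to $(1-x^2)^{l-1}$. For an integer $\omega\geq1$ and a real $b>0$, put
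\begin{align*}
\wh\Phi(\omega,b)&=\frac1{\cosh b-1}\sum_{l\geq0}\frac{b^{2l}}{(2l)!}\int\wh\Psi(\omega x)\,\nu_l(dx),\\
\Delta(\omega,b)&=5\sqrt{\frac{\kappa p}{\eta}}\;\omega^3e^{\omega^2/2}\,\frac{(1+b)\cosh b}{\cosh b-1},
\end{align*}
where $\kappa$ is the constant in (B3) below. Draw $U$ uniformly on $[1,1+2/\eta]$, independently of all data. Call $(\omega,b)$ feasible if $\wh\Phi(\omega,b)+U\Delta(\omega,b)\leq r$, and set
$$
\wh h=\inf\{\sigma b/\omega:\ (\omega,b)\text{ is feasible}\},\qquad\inf\emptyset=\infty.
$$

\medskip\noindent\textit{Step 4: intervals.}
Report
\begin{equation}\label{interval}
I_j=\begin{cases}\wh\alpha_j\pm(z\bar\sigma_j+w_j\wh h),&\text{if }|\wt\beta_j|\leq\lambda\text{ and }z\bar\sigma_j+w_j\wh h<z\sigma_{1j},\\ I_j^{\rm rct},&\text{otherwise.}\end{cases}
\end{equation}

\begin{remark}
Given the pilot, the factors in (\ref{product}) are independent. The mean of $Z_j(t)$ therefore depends on the scores only through their means, and no noise distribution has to be divided out. The statistic $\wh\Phi(\omega,b)$ estimates a weighted count of the biases. A zero bias has weight $0$, a bias of at least $\sigma b/\omega$ has weight at least $1$, and no bias has weight above $\coth^2(b/2)$. The variable $U$ serves only to make the choice in (\ref{interval}) nearly independent of the estimation errors. Replacing a nuisance parameter by a confidence limit follows Berger and Boos (1994).
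\end{remark}

\section{Theoretical properties}

Limits are taken as $n_1\to\infty$, and $p,n_0,r,k,\lambda$ and the class $\cP$ may depend on $n_1$. Let $B$ be a constant and let $\epsilon_n\to0$ be nonrandom. Every $P\in\cP$ satisfies (A0), (M0) and (B0). Conditions (B1)--(B4) are required for $s=0,1$ on a pilot event whose probability tends to one uniformly over $\cP$. Moments in these conditions are conditional on the pilot.

\begin{itemize}
\item[\textbf{(B0)}] In each source, $C\perp\wt T\mid(X,A)$, $\Lambda_s$ is continuous, $\Lambda_s(t^*)\leq B$, $|Y|\leq B$, and $\|\E_sXX^\rmT\|_\op\leq B$.

\item[\textbf{(B1)}] $\wt e_s\in[0,1]$, and $\wt\Lambda_s$ is a continuous cumulative hazard. The quantities $|\wt\mu_s|$, $|\wt Q_s|$, $\wt\Lambda_s(t^*)$, $|X^\rmT\wt\gamma_s|$ and $\|\wt\Omega_s\|_\op$ are at most $B$, and $\|\wt\Omega_sX\|_\infty\leq\epsilon_n\sqrt{n_s}$.

\item[\textbf{(B2)}] Let $R_\mu,R_e,R_Q$ be the sup-norm errors of $\wt\mu_s,\wt e_s,\wt Q_s$, and let $R_\Lambda=\sup_{X,A}\int_0^{t^*}|d(\wt\Lambda_s-\Lambda_s)|$. Then
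$$
R_\Lambda R_Q+R_e(R_\mu+R_e)+\|\wt\Omega_sH_s-I\|_\op\|\wt\gamma_s-\gamma_s\|_2\leq\epsilon_n/\sqrt{n_s}.
$$

\item[\textbf{(B3)}] For all $j$, $1/B\leq n_s\sigma_{sj}^2\leq B$ and $(1-\epsilon_n)n_s\sigma_{sj}^2\leq\var_s(\zeta_{sj})\leq\E_s\zeta_{sj}^2\leq n_s\sigma_{sj}^2$. The constant $\kappa\geq1$ satisfies $\sum_s\|\E_s\zeta_s\zeta_s^\rmT\|_\op/n_s\leq\kappa\sigma^2$.

\item[\textbf{(B4)}] $\|\wt\beta-\beta\|_\infty\leq\lambda$.
\end{itemize}

\begin{remark}
No condition requires $\beta$ to be sparse or its nonzero entries to be large. (B2) is the usual product-rate condition for analysing each source separately (Chernozhukov et al., 2018), and $R_e=0$ in the RCT. For bounded covariates and well-conditioned $H_s$, least squares pilots from a vanishing fraction of the sample control its last term when $p\sqrt{\log p}=o(\sqrt{n_1})$. Up to the logarithm, this is the range of Ye et al.\ (2025). That term is zero when $H_s$ is known. By (B0), (B1) and the lower bound on $\sigma_{sj}$, one may choose $\kappa$ depending only on $B$. Condition (B4) is void if $\lambda=\infty$, in which case nothing is screened.
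\end{remark}

\begin{thm}[Confidence limit for the confounding]\label{limit}
Under (A0), (M0) and (B0)--(B4), uniformly over $\cP$,
$$
P\big(\#\{j\in\cJ:|\beta_j|>\wh h\}\leq r\big)\geq1-\eta-o(1).
$$
\end{thm}

\begin{thm}[Honesty]\label{honest}
Under the same conditions, the intervals (\ref{interval}) are $r$-honest over $\cP$ at level $1-q-2\eta-o(1)$. The term $o(1)$ does not depend on $r$ or $\eta$. The only possible exceptions are the $r$ coefficients with the largest $|\beta_j|$ among those with $0<|\beta_j|\leq2\lambda$.
\end{thm}

To describe the length, define
$$
\rho=\sqrt p+\frac{k}{\log(e+k^2/p)}.
$$

\begin{thm}[Efficiency gain]\label{gain}
We always have $|I_j|\leq|I_j^{\rm rct}|$. Assume the conditions of Theorem \ref{limit}, and suppose that $\#\{j:0<|\beta_j|\leq4\lambda\}\leq k$. Then the following hold with probability at least $1-\eta-o(1)$, uniformly over such $P\in\cP$.

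(i) If $r\geq(1+c)k$ for a constant $c>0$, then for all $j$ with $\beta_j=0$,
$$
|I_j|\leq2z\bar\sigma_j+\frac{K}{\sqrt{n_1}}\min\Big\{1,\sqrt{\frac\rho r}\Big\},
$$
where $K$ depends only on $B,\kappa,c,q$ and $\eta$.

(ii) If $p\to\infty$, $k=p^{1-o(1)}$, $k/r\to\vartheta\in(0,1)$ and $\eta=p^{-o(1)}$, then
$$
\wh h\leq\{2\artanh(\sqrt\vartheta)+o(1)\}\frac{\sigma}{\sqrt{\log p}}.
$$
\end{thm}

\begin{remark}
Here $k$ counts only the biases that are too small to be screened out. Under a signal-strength assumption of the kind made by Ye et al.\ (2025), one can take $k=0$, however many coefficients are confounded. If $n_0/n_1$ is bounded and $\eta\to0$ slowly, any $r\gg\sqrt p$ then gives the pooled length $2z\bar\sigma_j\{1+o(1)\}$ for every unconfounded coefficient. This gain holds under censoring, and Theorem \ref{honest} remains in force when the signal-strength assumption is false.
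\end{remark}

\section{Optimality}

We prove lower bounds in a small model in which only $\alpha$ and $\beta$ are unknown. They therefore apply to every larger class. Let $p\to\infty$, and let the covariate distributions be arbitrary subject to the following condition.

\begin{itemize}
\item[\textbf{(D0)}] In each source, the eigenvalues of $\Sigma_s=\E_sXX^\rmT$ lie in $[1/B,B]$, and $\|X\|_1\leq n_1^{1/2-c}$ for a constant $c>0$.
\end{itemize}

This allows bounded covariates with $p=O(n_1^{1/2-2c})$. It also allows the \emph{subgroup design} with $p\leq n_1^{1-2c}$, in which $X$ is $\sqrt p$ times a uniformly chosen standard basis vector.

Fix a law $F$ on $(0,t^*]$ under which $Y$ is bounded and not constant. Fix a continuous cumulative censoring hazard $\Lambda$ with $\Lambda(t^*)<\infty$. Let $Q(u)=\E_F(Y\mid\wt T>u)$ and $G=e^{-\Lambda}$, and let $Y^\circ$ be the transformation (\ref{transform}) computed from $Q$ and $\Lambda$. Write $\mu$ and $v$ for the mean and variance of $Y^\circ$ when $\wt T\sim F$, and put
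$$
g(u)=\frac1v\left\{\frac{y(u)}{G(u)}-\int_0^u\frac QG\,d\Lambda-\mu\right\}.
$$
In the model $\cM$, treatment has probability $1/2$ given $X$, and $C$ is independent of all else with cumulative hazard $\Lambda$. In source $s$,
\begin{equation}\label{tilt}
\wt T\mid X,A\ \sim\ \{1+(A-\tfrac12)X^\rmT\gamma_s\,g(u)\}F(du),\qquad\|\gamma_s\|_\infty\leq n_1^{-1/2}\log^2n_1.
\end{equation}
Lemma \ref{submodel} shows that $\cM$ satisfies all the conditions of Section 3 with a nonrandom pilot. For $k<p$, let $\cM_k$ consist of its members with at most $k$ confounded coefficients. Define the minimax length
$$
L(r,k)=\inf\ \sup_{P\in\cM_k}\ \max_{j:\beta_j=0}\ {\rm median}_P|I_j|.
$$
The infimum is over all jointly measurable, possibly randomized confidence sets that are $r$-honest at level $1-q$ over $\cM$, and $|I_j|$ is Lebesgue measure. These competing procedures may use $k$.

\begin{thm}[Minimax length]\label{minimax}
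Assume (D0), fix $q\in(0,1/4]$ and $c\in(0,1)$, and let $r\leq p/10$. Then
$$
L(r,k)\asymp\begin{cases}\dfrac1{\sqrt n}+\dfrac1{\sqrt{n_1}}\min\Big\{1,\sqrt{\dfrac\rho r}\Big\},&r\geq(1+c)k,\\[3mm]\dfrac1{\sqrt{n_1}},&r\leq(1-c)k.\end{cases}
$$
The intervals (\ref{interval}), with nominal level $1-q/2$ and $\eta=q/8$, attain both orders.
\end{thm}

\begin{thm}[Honest oracle property]\label{oracle}
Assume (D0), fix $q\in(0,1/4)$, and let $n_0/n_1\to\infty$. The following are equivalent.

(i) For some $r=o(p)$, there are intervals that are $r$-honest over $\cM$ at level $1-q-o(1)$ and satisfy $|I_j|\leq2z\bar\sigma_j\{1+o_P(1)\}$, uniformly over $P\in\cM_k$ and $j$ with $\beta_j=0$.

(ii) $k=o(p)$ and $n_0/n_1=o(p/\rho)$.
\end{thm}

The last theorem measures an interval by the distance from the truth to its farthest point. This distance determines which false effect sizes the interval rules out. In the subgroup design, the efficient RCT-only standard error of each coefficient is $\sigma_{\rm rct}=\sqrt{4v/n_1}$.

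\begin{thm}[Exact constant]\label{exact}
Consider the subgroup design under (D0), and fix $q\in(0,1)$. Let $r\leq p/10$, $k=p^{1-o(1)}$, $k/r\to\vartheta\in(0,1)$ and $n_0/(n_1\log p)\to\infty$. Put
$$
b^*=2\artanh\sqrt\vartheta=\log\frac{1+\sqrt\vartheta}{1-\sqrt\vartheta}.
$$
For a constant $D>0$, consider the requirement
\begin{equation}\label{reach}
\inf_{P\in\cM_k}\ \min_{j:\beta_j=0}\ P\left(\sup_{x\in I_j}|x-\alpha_j|\leq\frac{D\,\sigma_{\rm rct}}{\sqrt{\log p}}\right)\to1.
\end{equation}
If $D>b^*$, the intervals (\ref{interval}) with nominal level $1-q/2$ and $\eta=1/\log p$ satisfy (\ref{reach}), and they are eventually $r$-honest over $\cM$ at level $1-q$. If $D<b^*$, no confidence sets that are $r$-honest over $\cM$ at level $1-q$ satisfy (\ref{reach}).
\end{thm}

\begin{remark}
The first line of Theorem \ref{minimax} corresponds to an effective sample size of order $\min\{n,n_1(1+r/\rho)\}$. Even an unlimited and unconfounded registry is thus worth at most $O(n_1\sqrt p)$ patients when its validity has to be checked by the RCT. The constant $b^*$ equals $\log3$ when $r=4k$, and it diverges as $r/k$ decreases to one.
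\end{remark}

\section{Conclusion}

Sparse hidden confounding can give shorter confidence intervals without being assumed. In high dimensions, the RCT can certify that most biases are much smaller than its own standard error. The price is a set of $r$ coefficients whose coverage is not guaranteed. Under the conditions of Section 4, we have determined how the optimal length depends on $r$ outside the window $r\sim k$, and we have found the exact constant in one regime.

The results have several limitations. The analyst does not learn which coefficients are the exceptions, so the guarantee suits the reporting of many effect modifiers and not a single primary comparison. The constants in $\Delta$ are conservative, the gains require large $p$, and we have not studied the method numerically. Our pooling is coordinatewise and does not exploit sparsity of $\alpha$. The window $r\sim k$ remains open, as do the exact constants for correlated designs and for $k\leq p^{1-c}$.

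\section*{Appendix A: technical details for Section 3}

We condition throughout on a pilot for which (B1)--(B4) hold. This changes each probability by $o(1)$. The letter $K$ denotes a constant that may change from line to line.

\begin{lemma}\label{scores}
We have $\|\E\wh\gamma_s-\gamma_s\|_2\leq K\epsilon_n/\sqrt{n_s}$. Uniformly in $j$, each of the events
$$
|\wh\gamma_{1j}-\alpha_j|>z\sigma_{1j},\qquad|\wh\alpha_j-\alpha_j-w_j\beta_j|>z\bar\sigma_j
$$
has probability $q+o(1)$.
\end{lemma}

\noindent\textit{Proof.}
Drop the subscript $s$ and condition on $(X,A)$. Let $\bar F(u)$ be the conditional probability that $\wt T>u$, and let $R=\exp(\wt\Lambda-\Lambda)$. The term $\delta Y/\wt G(T)$ has mean $\E\{YR(\wt T)\}=\E Y+\int\bar FQ\,dR$. The remaining terms of (\ref{transform}) have mean
$$
\int\bar F\wt QR\,d(\Lambda-\wt\Lambda)=-\int\bar F\wt Q\,dR.
$$
Hence $\psi=\E(Y^*-Y\mid X,A)$ satisfies $|\psi|\leq e^BR_\Lambda R_Q$. By (\ref{model}),
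$$
\E\wh\gamma-\gamma=(\wt\Omega H-I)(\gamma-\wt\gamma)+\wt\Omega\,\E\big[X\{(e-\wt e)(\mu-\wt\mu)-(e-\wt e)^2X^\rmT\wt\gamma+(A-\wt e)\psi\}\big].
$$
Since $\|\E(Xf)\|_2\leq(B\,\E f^2)^{1/2}$ for any scalar $f$, the first claim follows from (B2).

By (B1), $|\zeta_{sj}|\leq K\epsilon_n\sqrt{n_s}$. By (B3) and the Berry--Esseen theorem, the two independent variables $(\wh\gamma_{sj}-\gamma_{sj})/\sigma_{sj}$ are within $K\epsilon_n$ of $N(0,1)$ in Kolmogorov distance. The second claim follows because $w_j^2\sigma_{0j}^2+(1-w_j)^2\sigma_{1j}^2=\bar\sigma_j^2$. \hfill$\square$

\begin{lemma}\label{deconv}
For large $n_1$, all $\omega\geq1$ and all $t\in[0,\omega]$,
$$
\big[\E\{\wh\Psi(t)-\Psi(t)\}^2\big]^{1/2}\leq\tfrac52\sqrt{\kappa p}\;\omega^2e^{\omega^2/2}.
$$
\end{lemma}

\noindent\textit{Proof.}
List the vectors $\zeta_0^{(i)}/(n_0\sigma)$ and $-\zeta_1^{(i)}/(n_1\sigma)$ as $\xi_1,\dots,\xi_n$. They are independent, and (B3) gives
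$$
\sum_i\E\xi_{ij}^2\leq1\ \text{ for all }j,\qquad\sum_i\|\E\xi_i\xi_i^\rmT\|_\op\leq\kappa.
$$

We first bound the variance. Let $Z_j^{-i}$ be $Z_j(t)$ without the factor containing $\xi_i$. Then $\E|Z_j^{-i}|^2=\prod_{l\neq i}(1+t^2\E\xi_{lj}^2)\leq e^{t^2}$. The sum $\sum_{j\in\cJ}Z_j(t)$ is affine in $\xi_i$, with coefficients $\im tZ_j^{-i}$. The Efron--Stein inequality, applied to real and imaginary parts, gives
$$
\var\Big\{\sum_{j\in\cJ}Z_j(t)\Big\}\leq t^2\sum_i\|\E\xi_i\xi_i^\rmT\|_\op\sum_{j\in\cJ}\E|Z_j^{-i}|^2\leq\kappa p\,t^2e^{t^2}.
$$

Next we bound the bias. Let $m_i=\E\xi_i$. Since $|1+\im x-e^{\im x}|\leq x^2/2$ and $\prod_i|1+\im tm_{ij}|\leq e^{t^2/2}$, replacing one factor at a time gives
$$
\sum_j\Big|\prod_i(1+\im tm_{ij})-e^{\im t\sum_im_{ij}}\Big|\leq\frac{t^2}2e^{t^2/2}\sum_i\|m_i\|_2^2.
$$
The last sum is at most $p$. It is also at most $\kappa$, because $\|m_i\|_2^2\leq\|\E\xi_i\xi_i^\rmT\|_\op$. It is therefore at most $\sqrt{\kappa p}$.

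Finally, $\wt\beta/\sigma+\sum_im_i=\E(\wh\gamma_0-\wh\gamma_1)/\sigma$. By Lemma \ref{scores}, this vector is within Euclidean distance $1$ of $\beta/\sigma$ for large $n_1$. Replacing it by $\beta/\sigma$ changes the sum of exponentials by at most $t\sqrt p$. Adding the three bounds proves the lemma. \hfill$\square$

\begin{lemma}\label{dolph}
For $b>0$, let
$$
f_b(x)=\frac{\cosh b-\cos\sqrt{x^2-b^2}}{\cosh b-1}.
$$
Then $f_b(0)=0$ and $I(|x|\geq b)\leq f_b(x)\leq\coth^2(b/2)$ for all real $x$. Moreover,
$$
f_b(x)=\frac1{\cosh b-1}\sum_{l\geq0}\frac{b^{2l}}{(2l)!}\int\{1-\cos(ux)\}\,\nu_l(du).
$$
\end{lemma}

\noindent\textit{Proof.}
The entire function $\cos\sqrt{x^2-b^2}=\sum_N(b^2-x^2)^N/(2N)!$ lies in $[1,\cosh b]$ for $|x|\leq b$, and in $[-1,1]$ for $|x|\geq b$. This gives the inequalities.

Write $(a)_m=a(a+1)\cdots(a+m-1)$. The beta integral gives $\int u^{2m}\nu_l(du)=(\frac12)_m/(l+\frac12)_m$, and this also holds for $l=0$. Since $(2N)!=4^NN!\,(\frac12)_N$,
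$$
\frac1{(2l)!\,(2m)!}\int u^{2m}\nu_l(du)=\frac1{4^{l+m}\,l!\,m!\,(\frac12)_{l+m}}=\binom{l+m}l\frac1{(2l+2m)!}.
$$
Comparing coefficients of $b^{2l}(-x^2)^m$ gives $\cos\sqrt{x^2-b^2}=\sum_l\{b^{2l}/(2l)!\}\int\cos(ux)\nu_l(du)$. Subtracting this from the series for $\cosh b$ proves the identity. \hfill$\square$

\subsection*{Proof of Theorem \ref{limit}}

Let $\cG$ be the event that, for all integers $\omega\geq1$ and $l\geq0$,
$$
\Big|\int(\wh\Psi-\Psi)(\omega x)\,\nu_l(dx)\Big|\leq5(l+1)\sqrt{\kappa p/\eta}\;\omega^3e^{\omega^2/2}.
$$
By Lemma \ref{deconv} and the inequalities of Jensen and Markov,
$$
P(\cG^c)\leq\sum_{\omega,l}\frac\eta{4\omega^2(l+1)^2}\leq\eta.
$$
Put $\Phi(\omega,b)=\sum_{j\in\cJ}f_b(\omega\beta_j/\sigma)$. We have $\sum_l(l+1)b^{2l}/(2l)!=\cosh b+\frac b2\sinh b\leq(1+b)\cosh b$. Lemma \ref{dolph} therefore shows that, on $\cG$,
\begin{equation}\label{uniform}
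|\wh\Phi(\omega,b)-\Phi(\omega,b)|\leq\Delta(\omega,b)\qquad\text{for all }(\omega,b).
\end{equation}
As $U\geq1$, every feasible pair then satisfies
$$
\#\{j\in\cJ:|\beta_j|\geq\sigma b/\omega\}\leq\Phi(\omega,b)\leq r.
$$
If $r+1$ indices in $\cJ$ had $|\beta_j|>\wh h$, some feasible pair would violate this bound. \hfill$\square$

\subsection*{Proof of Theorem \ref{honest}}

Break ties by index, so that the stated set of exceptions is nonrandom, and fix $j$ outside it. If $|\wt\beta_j|>\lambda$, then $I_j=I_j^{\rm rct}$ and Lemma \ref{scores} applies.

Suppose that $|\wt\beta_j|\leq\lambda$. By (B4), $|\beta_j|\leq2\lambda$, and every index $l$ with $|\beta_l|\leq2\lambda$ belongs to $\cJ$. Either $\beta_j=0$, or $r$ other indices in $\cJ$ have biases at least as large. In both cases $|\beta_j|\leq\wh h$ on $\cG$.

The pooled interval is chosen exactly when $\wh h<h_j$, where $h_j=z(\sigma_{1j}-\bar\sigma_j)/w_j$. Define
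$$
u_j=\sup\left\{\frac{r-\Phi(\omega,b)}{\Delta(\omega,b)}:\ \sigma b/\omega<h_j\right\},
$$
which is nonrandom given the pilot. On $\cG$, (\ref{uniform}) shows that the pooled interval is chosen if $U<u_j-1$, and is not chosen if $U>u_j+1$. Also $P(|U-u_j|\leq1)\leq\eta$. Consequently,
\begin{align*}
P(\alpha_j\notin I_j)\leq2\eta&+P(U<u_j)\,P(|\wh\alpha_j-\alpha_j-w_j\beta_j|>z\bar\sigma_j)\\
&+P(U\geq u_j)\,P(|\wh\gamma_{1j}-\alpha_j|>z\sigma_{1j}).
\end{align*}
By Lemma \ref{scores}, this is at most $q+2\eta+o(1)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{gain}}

The first statement is immediate from (\ref{interval}). By (B4), $\cJ$ contains at most $k$ confounded coefficients. By Lemma \ref{dolph} and (\ref{uniform}), a pair is feasible on $\cG$ whenever
\begin{equation}\label{feasible}
k\coth^2(b/2)+(2+2/\eta)\Delta(\omega,b)\leq r.
\end{equation}
If $\beta_j=0$, then $|\wt\beta_j|\leq\lambda$, and so $|I_j|\leq2\min\{z\sigma_{1j},z\bar\sigma_j+\wh h\}$.

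For (i), consider any $k'>0$ with $k\leq k'\leq r/(1+c)$, and define $b$ by $\cosh b-1=4k'/(r-k')$. Then
$$
\cosh b\leq1+4/c,\qquad b^2\leq8(1+1/c)k'/r,\qquad k\coth^2(b/2)\leq k'+\tfrac12(r-k').
$$
For a constant $K_1$ depending only on $\kappa,\eta$ and $c$,
$$
(2+2/\eta)\Delta(\omega,b)\leq\frac{K_1\sqrt p\,\omega^3e^{\omega^2/2}}{k'}\cdot\frac{r-k'}2.
$$
Thus (\ref{feasible}) holds if $K_1\sqrt p\,\omega^3e^{\omega^2/2}\leq k'$.

If $r<2(1+c)K_1\sqrt p$, then $\rho/r$ is bounded below, and (i) follows from $|I_j|\leq2z\sigma_{1j}$. Otherwise take $k'=\max(k,2K_1\sqrt p)$, and let $\omega\geq1$ be the largest integer with $K_1\sqrt p\,\omega^3e^{\omega^2/2}\leq k'$. Maximality gives $\log(e+k^2/p)\leq K\omega^2$. Hence
$$
\wh h^2\leq\frac{\sigma^2b^2}{\omega^2}\leq\frac{K\sigma^2k'}{r\omega^2}\leq\frac{K\rho}{n_1r},
$$
which proves (i).

For (ii), fix $b>2\artanh\sqrt\vartheta$ and $\epsilon\in(0,1)$, and let $\omega=\lfloor(1-\epsilon)\sqrt{\log p}\rfloor$. The first term of (\ref{feasible}), divided by $r$, tends to $\vartheta\coth^2(b/2)<1$. The second is at most $p^{1/2+(1-\epsilon)^2/2+o(1)}=o(r)$. So $\wh h\leq\sigma b/\omega$ on $\cG$ for large $p$. As $b$ and $\epsilon$ are arbitrary, (ii) follows. \hfill$\square$

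\section*{Appendix B: technical details for Section 4}

\begin{lemma}\label{submodel}
Under (D0) and for large $n_1$, the model $\cM$ is well defined. It satisfies (A0), (M0) and (B0)--(B4), with a suitable $B$, with $\lambda=\infty$, and with $\sigma_{sj}^2=4v(\Sigma_s^{-1})_{jj}/n_s$. The likelihood ratio of one observed record relative to $\gamma_s=0$ is
\begin{equation}\label{lr}
1+(A-\tfrac12)X^\rmT\gamma_s\,(Y^\circ-\mu)/v.
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
First let $\wt T\sim F$. Integrating over $C$ gives $\E(Y^\circ\mid\wt T)=Y$, so $\mu=\E Y$ and $v>0$. Since $d(1/G)=d\Lambda/G$, Fubini's theorem gives
$$
\E\left\{\frac Y{G(\wt T)}-\int_u^{\wt T}\frac QG\,d\Lambda\ \Big|\ \wt T>u\right\}=\frac{Q(u)}{G(u)}.
$$
Hence $\E\{g(\wt T)\mid T,\delta\}=(Y^\circ-\mu)/v$. It follows that $\E g(\wt T)=0$ and $\E\{Yg(\wt T)\}=\E\{Y^\circ g(\wt T)\}=1$.

The function $g$ is bounded, and $|X^\rmT\gamma_s|\leq n_1^{-c}\log^2n_1$. So (\ref{tilt}) is a probability law, under which $Y$ has mean $\mu+(A-\frac12)X^\rmT\gamma_s$. Conditioning its likelihood ratio on the observed record gives (\ref{lr}). In the RWD, give the potential outcome of the arm not received the law (\ref{tilt}) for that arm, with parameter $2\alpha-\gamma_0$. Each potential outcome then has the same law given $X$ as in the RCT, so (A0) and (M0) hold.

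Take $\wt e_s=\frac12$, $\wt\mu_s=\mu$, $\wt\Lambda_s=\Lambda$, $\wt Q_s=Q$, $\wt\gamma_s=0$ and $\wt\Omega_s=4\Sigma_s^{-1}$. The left side of (B2) is zero. By (\ref{lr}), $\E_s\zeta_s=\gamma_s$ and $\E_s\zeta_s\zeta_s^\rmT=4v\Sigma_s^{-1}$. The remaining conditions follow from (D0) and $\|\gamma_s\|_\infty\to0$. \hfill$\square$

\begin{lemma}\label{priors}
Let $d\geq1$ be an integer and let $0<h<a$. There are finite positive measures $\pi^+,\pi^-$ on $\{h\leq|x|\leq a\}$, depending continuously on $h$, with the following properties.

(i) $\int f\,d\pi^+-\int f\,d\pi^-=f(0)$ for every polynomial $f$ of degree at most $2d+1$.

(ii) Their masses are $\|\pi^+\|=\cosh^2\{d\artanh(h/a)\}$ and $\|\pi^-\|=\|\pi^+\|-1$.

(iii) $\pi^+$ has mass at least $1/2$ at each of $\pm h$.

(iv) If $h\leq1/2$, then $\pi^+(|x|>1)\leq8\|\pi^+\|h^2d/a$.
\end{lemma}

\noindent\textit{Proof.}
Let $s_l=h^2+(a^2-h^2)\sin^2\{l\pi/(2d)\}$ for $l=0,\dots,d$. Let $c_l=\prod_{i\neq l}s_i/(s_i-s_l)$ be the Lagrange weights for extrapolation to $0$. Then $c_l$ has sign $(-1)^l$, $c_0\geq1$, and $\sum_lc_l=1$. Place mass $|c_l|/2$ at each of $\pm\sqrt{s_l}$, in $\pi^+$ for even $l$ and in $\pi^-$ for odd $l$. This gives (i) and (iii).

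Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. The polynomial $\mathcal T_d\{(a^2+h^2-2s)/(a^2-h^2)\}$ equals $(-1)^l$ at $s=s_l$. Hence
$$
\sum_l|c_l|=\mathcal T_d\Big(\frac{a^2+h^2}{a^2-h^2}\Big)=\cosh\{2d\artanh(h/a)\},
$$
which gives (ii).

The barycentric weights of these nodes are $(-1)^l$, halved at both ends (Trefethen, 2013, Theorem 5.2). Thus $|c_l|\leq2c_0h^2/s_l\leq2c_0(hd/a)^2/l^2$ for $l\geq1$. If $h\leq1/2$ and $s_l>1$, then $l>d/(2a)$. Since $\sum_{l>x}l^{-2}\leq2/x$, (iv) follows. \hfill$\square$

\begin{lemma}\label{gauss}
Assume (D0) and $\gamma_0=0$. There is $\sigma_*\asymp n_1^{-1/2}$ such that the data can be simulated from $W\sim N(\alpha,\sigma_*^2I_p)$, without knowledge of $\alpha$, with total variation error $o(1)$ uniformly in $\alpha$.
\end{lemma}

\noindent\textit{Proof.}
The RWD have a known law, so only the RCT has to be simulated. Fix an integer $N>2/c$. The Taylor polynomial of $\arcsin$ of order $N$, evaluated at $\sin x$, is a finite sum $\sum_la_l\sin(lx)=x+O(|x|^N)$. The bounded function $\varphi(x)=\sum_la_le^{l^2/2}\sin(lx)$ therefore has mean $x+O(|x|^N)$ under $N(x,1)$.

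Let $M=\|\varphi\|_\infty\|g\|_\infty$ and $\sigma_*^2=2/(M^2Bn_1)$. Draw the pairs $(X_i,A_i)$, and let $\Gamma$ have rows $M(A_i-\frac12)X_i^\rmT$. By (D0), $p\leq Bn_1$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$
P\Big(\Big\|\sum_iX_iX_i^\rmT\Big\|_\op>2Bn_1\Big)\leq p\,(e/4)^{Bn_1^{2c}}=o(1).
$$
Outside this event, $\sigma_*^2\Gamma\Gamma^\rmT\preceq I$. Adding independent $N(0,I-\sigma_*^2\Gamma\Gamma^\rmT)$ noise to $\Gamma W$ then gives $V\sim N(\Gamma\alpha,I)$. Draw $\wt T_i$ from $\{1+\varphi(V_i)g(u)/M\}F(du)$, and censor it independently. Given the design, these failure times are independent. Each has a law within $O(|X_i^\rmT\alpha|^N)=o(1/n_1)$ of (\ref{tilt}) in total variation. \hfill$\square$

\medskip
We shall use the following consequence of $r$-honesty. For every $P\in\cM$ and every nonrandom index set $\cZ$,
\begin{equation}\label{count}
\sum_{j\in\cZ}P(\alpha_j\in I_j)\geq(1-q)(\#\cZ-r)_+.
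\end{equation}

\subsection*{Proof of Theorem \ref{minimax}}

The upper bounds follow from Lemma \ref{submodel} and Theorems \ref{honest} and \ref{gain}. For the lower bounds, take an $r$-honest procedure with $P(|I_j|\leq\ell)\geq1/2$ whenever $P\in\cM_k$ and $\beta_j=0$.

\medskip\noindent\textit{(I) The case $r\leq(1-c)k$ with $k\geq1$.}
Let $\gamma_0=0$. Draw $\alpha_1,\dots,\alpha_k$ independently and uniformly on $[-h,h]$, and set the other coefficients to zero. Let $P$ be the resulting law, and let $P^j$ be the law with $\alpha_j$ replaced by $0$. By (\ref{lr}) and (D0), the Kullback--Leibler divergence between them is at most $Kn_1h^2$. Choose $h\asymp n_1^{-1/2}$ so that their total variation distance is at most $0.1$. Under $P^j\in\cM_k$, coefficient $j$ is unconfounded. Therefore
$$
P(\alpha_j\in I_j)\leq0.6+P^j(\alpha_j\in I_j,\ |I_j|\leq\ell).
$$
The law $P^j$ does not depend on $\alpha_j$, so the last term has prior mean at most $\ell/(2h)$. By Markov's inequality, coefficient $j$ has coverage at least $3/4$ with prior probability at most $\ell/(0.3h)$. At least $k-r$ of the first $k$ coefficients have such coverage. Hence $\ell\geq0.3h(1-r/k)\gtrsim n_1^{-1/2}$.

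\medskip\noindent\textit{(II) The term $n^{-1/2}$.}
Repeat (I) with $\gamma_0=\gamma_1=\alpha$, with all $p$ coefficients uniform on $[-h,h]$, and with $h\asymp n^{-1/2}$. All the laws involved have $\beta=0$. We obtain $\ell\geq0.3h(1-r/p)\gtrsim n^{-1/2}$.

\medskip\noindent\textit{(III) The term involving $\rho$, for $r\geq k$.}
An $r$-honest procedure remains honest when $r$ is increased, so we may assume $r\geq\sqrt p$. Take $\gamma_0=0$ and use Lemma \ref{gauss}. In units of $\sigma_*$, we observe independent $N(\theta_j,1)$ variables, where $\theta=\alpha/\sigma_*=-\beta/\sigma_*$. Let $P_\Pi$ be the law of one observation when $\theta_j\sim\Pi$, and put $w=5r/p\leq1/2$.

For a small constant $\epsilon>0$, we construct $h\leq\sqrt\epsilon$ with $h^2\gtrsim\epsilon\rho/r$, and priors $\Pi_0,\Pi_1$ such that
\begin{equation}\label{three}
\Pi_1\geq w\,{\rm Unif}[-h,h],\qquad p\,\Pi_0(x\neq0)\leq K\epsilon k,\qquad p\,\chi^2(P_{\Pi_1}\|P_{\Pi_0})\leq K\epsilon^2.
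\end{equation}
The likelihood ratios of $N(x,1)$ and $N(x',1)$ have inner product $e^{xx'}$ under $N(0,1)$. So, whenever $\Pi_0(\{0\})\geq1/2$,
\begin{equation}\label{chi}
\chi^2(P_{\Pi_1}\|P_{\Pi_0})\leq2\sum_{l\geq1}\frac1{l!}\Big\{\int x^l\,d(\Pi_1-\Pi_0)\Big\}^2.
\end{equation}

If $k<\sqrt p$, let $h^2=\epsilon\sqrt p/r$. Let $\Pi_0$ be the point mass at $0$, and let $\Pi_1=(1-w)\Pi_0+w\,{\rm Unif}[-h,h]$. The right side of (\ref{chi}) is at most $2w^2h^4=50\epsilon^2/p$, so (\ref{three}) holds.

If $k\geq\sqrt p$, let
$$
d=\lceil\log(e+k^2/p)\rceil,\qquad a=\sqrt{d/e},\qquad h^2=\frac{\epsilon k}{rd}.
$$
Let $\bar\pi^\pm$ be the measures of Lemma \ref{priors} for $(d,h',a)$, averaged over $h'$ uniform on $(0,h)$. As $dh^2\leq\epsilon$, we have $\|\bar\pi^-\|\leq Kdh^2\leq1$. Complete $w\bar\pi^-$ and $w\bar\pi^+$ to probability measures $\Pi_0$ and $\Pi_1$ by adding mass at $0$. Their support is within the range allowed by (\ref{tilt}), and the first two parts of (\ref{three}) hold. The two priors have equal moments up to order $2d+1$. Their moments of any higher order $l$ differ by at most
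$$
w(h^l+2\|\bar\pi^-\|a^l)\leq Kwdh^2a^l\leq K\epsilon(k/p)a^l.
$$
Since $a^{2l}/l!\leq(d/l)^l\leq2^{-l}$ for these $l$, (\ref{chi}) gives $p\chi^2\leq K\epsilon^2(k^2/p)4^{-d}\leq K\epsilon^2$. This proves (\ref{three}).

Now draw the $\theta_j$ independently from $\Pi_1$, and let $\cZ$ be the set of indices drawn from the component $w\,{\rm Unif}[-h,h]$. Its expected size is $5r$. Averaging (\ref{count}) shows that, for some $j$, the probability of $\alpha_j\in I_j$ given $j\in\cZ$ is at least $\frac34\cdot\frac45=\frac35$.

Let $\bar P^j$ be the law of the data when $\theta_j=0$ and the other coordinates are drawn from $\Pi_0$. By (\ref{three}) and Markov's inequality, this prior puts mass at least $1-K\epsilon$ on $\cM_k$. Hence $\bar P^j(|I_j|>\ell)\leq\frac12+K\epsilon$. Under the first prior, given $j\in\cZ$ and $\theta_j$, the law of the data is within $h+K\epsilon+o(1)$ of $\bar P^j$ in total variation, by (\ref{three}) and Pinsker's inequality. Integrating over $\theta_j$ gives
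$$
\frac35\leq\frac12+\frac\ell{2h\sigma_*}+h+K\epsilon+o(1).
$$
For small $\epsilon$, this yields $\ell\geq h\sigma_*/10\gtrsim\sqrt{\rho/(n_1r)}$. Parts (I)--(III) together prove the theorem. \hfill$\square$

\subsection*{Proof of Theorem \ref{oracle}}

Under (ii), choose $r=o(p)$ with $r\geq2k$ and $r\gg\rho n/n_1$. For each fixed $\eta$, the second term in Theorem \ref{gain}(i) is $o(n^{-1/2})$. This remains true if $\eta\to0$ slowly enough. Theorems \ref{honest} and \ref{gain} then give (i).

Under (i), the procedure is eventually $r$-honest at level $3/4$, with median length $O(n^{-1/2})=o(n_1^{-1/2})$. The second line of Theorem \ref{minimax} forces $k<2r$ eventually, so $k=o(p)$. The procedure is also $4r$-honest, and $4r\geq2k$. The first line gives $\rho n/n_1=O(r)=o(p)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{exact}}

In this setting, $\sigma\sim\sigma_{\rm rct}$ and $\bar\sigma_j=o(\sigma_{\rm rct}/\sqrt{\log p})$. Let $\beta_j=0$. By Theorem \ref{gain}(ii), with probability tending to one the pooled interval is chosen and has half-length at most $\{b^*+o(1)\}\sigma_{\rm rct}/\sqrt{\log p}$. Its centre is $\alpha_j+O_P(\bar\sigma_j)$. Together with Theorem \ref{honest}, this proves the case $D>b^*$.

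For $D<b^*$, choose $b<b^*$ and $\epsilon\in(0,1/2]$ with $D<b/(1+\epsilon)$. Lemma \ref{gauss} loses a constant factor, so we work directly with the censored likelihood.

\medskip\noindent\textit{(I) A product experiment.}
Take $\gamma_0=0$, and let $m=\lceil n_1/p+(n_1/p)^{2/3}\rceil$. By (D0), $n_1/p\geq n_1^{2c}$. By Chernoff's bound, with probability $1-o(1)$ every subgroup has at most $m$ RCT patients. Up to total variation error $o(1)$, the data can thus be simulated from exactly $m$ patients per subgroup. Put $\sigma_*^2=4v/(pm)\sim\sigma_{\rm rct}^2$ and $\theta=\alpha/\sigma_*$. Let $P_x$ be the law of one subgroup with $\theta_j=x$. By (\ref{lr}), its likelihood ratio against $P_0$ is
$$
\mathcal L(x)=\prod_{i=1}^m\Big(1+\frac{x\xi_i}{\sqrt m}\Big),\qquad\xi_i=(2A_i-1)\frac{Y_i^\circ-\mu}{\sqrt v}.
$$
Under $P_0$, the $\xi_i$ are i.i.d., bounded and symmetric, with variance one.

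\medskip\noindent\textit{(II) The priors.}
Apply Lemma \ref{priors} with
$$
\omega=(1+\epsilon)\sqrt{\log p},\qquad d=\lceil\omega^3\rceil,\qquad a=2d/\omega,\qquad h=b/\omega.
$$
Then $\|\pi^+\|\to\cosh^2(b/2)$, $\|\pi^-\|\to\sinh^2(b/2)$ and $\pi^+(|x|>1)\to0$. Since $\tanh^2(b/2)<\vartheta$, we can choose $w_0$ with
$$
1<w_0\cosh^2(b/2)<2,\qquad w_0\sinh^2(b/2)<\vartheta.
$$
Let $w=w_0r/p$. Add the common component $(w/\log p)\,{\rm Unif}[-2a,2a]$ to both $w\pi^-$ and $w\pi^+$. Complete the results to probability measures $\Pi_0$ and $\Pi_1$ by adding mass at $0$. As $a=O(\log p)$, their support is within the range allowed by (\ref{tilt}). With probability tending to one, $p$ draws from $\Pi_0$ include at most $k$ nonzero values. Under $\Pi_1$, the set $\cZ=\{j:h\leq|\theta_j|\leq1\}$ satisfies $\E\,\#\cZ/r\to w_0\cosh^2(b/2)>1$.

\medskip\noindent\textit{(III) The mixtures are indistinguishable.}
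Let $f_i=\int\mathcal L\,d\Pi_i$ be the density of the mixture $P_{\Pi_i}$, and let $V=m^{-1}\sum_i\xi_i^2$. By symmetry, $\xi_i^2$ has mean one under every $P_x$. By Hoeffding's inequality, the event $V>1+\epsilon$ has probability $o(1/p)$ under both mixtures. Suppose from now on that $V\leq1+\epsilon$.

Since $a/\sqrt m\to0$, for real $|x|\leq2a$ and real $u$,
$$
|\mathcal L(x+\im u)|^2=\prod_i\Big\{\Big(1+\frac{x\xi_i}{\sqrt m}\Big)^2+\frac{u^2\xi_i^2}m\Big\}\leq\mathcal L(x)^2e^{(1+\epsilon+o(1))u^2}.
$$
We use Bernstein's approximation theorem (Trefethen, 2013, Theorem 8.2). Suppose that an analytic function is bounded by $M$ inside the ellipse with foci $\pm a$ and semi-axes $a\cosh t$ and $a\sinh t$. Then some polynomial of degree $2d$ approximates it on $[-a,a]$ to within $2Me^{-2dt}/(e^t-1)$.

Take $t=\omega/a\to0$. Then $2dt=\omega^2$, $a\sinh t\sim\omega$, and $a\cosh t\leq2a-1$ for large $p$. By Lemma \ref{priors}(i), $\Pi_1-\Pi_0$ annihilates the approximating polynomial. This signed measure is supported on $[-a,a]$ and has total mass $O(w)$ in absolute value. Therefore
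$$
|f_1-f_0|\leq w\,e^{-(1-\epsilon-o(1))\omega^2/2}\max_{|x|\leq2a-1}\mathcal L(x).
$$
For $|x|\leq2a-1$ and $|u|\leq1$, we also have
$$
\mathcal L(x+u)\mathcal L(x-u)=\prod_i\Big\{\Big(1+\frac{x\xi_i}{\sqrt m}\Big)^2-\frac{u^2\xi_i^2}m\Big\}\geq\frac{\mathcal L(x)^2}K.
$$
The arithmetic--geometric mean inequality now gives $\mathcal L(x)\leq K\int_{-2a}^{2a}\mathcal L$. The common component of the priors gives $f_0\geq\{w/(4a\log p)\}\int_{-2a}^{2a}\mathcal L$. Combining these bounds,
$$
|f_1/f_0-1|\leq p^{-(1-\epsilon)(1+\epsilon)^2/2+o(1)}=o(p^{-1/2}),
$$
because $(1-\epsilon)(1+\epsilon)^2>1$. The squared Hellinger distance between $P_{\Pi_0}$ and $P_{\Pi_1}$ is thus $o(1/p)$. Their $(p-1)$-fold products are within $o(1)$ in total variation.

\medskip\noindent\textit{(IV) The contradiction.}
Suppose that an $r$-honest procedure satisfies (\ref{reach}). For large $p$, we have $D\sigma_{\rm rct}/\sqrt{\log p}<h\sigma_*$. Let $E_j$ be the event that $I_j\not\subset(-h\sigma_*,h\sigma_*)$. Uniformly in $j$, it has probability $o(1)$ when $\theta_j=0$ and the other coordinates are drawn from $\Pi_0$. By (III), the same holds when they are drawn from $\Pi_1$. Since $\mathcal L(x)^2$ has mean at most $e^{x^2}$ under $P_0$, the Cauchy--Schwarz inequality extends this to $\theta_j=x$, uniformly in $|x|\leq1$.

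For $j\in\cZ$, coverage of $\alpha_j$ implies $E_j$. Averaging (\ref{count}) over $\Pi_1$ therefore gives
$$
(1-q)(\E\,\#\cZ-r)\leq o(1)\,\E\,\#\cZ.
$$
This contradicts (II) and completes the proof. \hfill$\square$

\end{document}
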